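# One Scale, Many Domains: The Capacity of Time-Varying LoRA in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-varying adapters such as Terra serve several domains by placing a time-dependent matrix between the two factors of a LoRA. However, an ordinary LoRA already has a scalar input, its scaling factor. We ask how many unrelated models this factor alone can select. Consider a linear network with $L$ invertible frozen layers of width $D$, and one LoRA of even rank $k\le D$. We prove that the largest $N$ for which almost every $N$-tuple of target matrices is reproduced exactly, at any prescribed distinct nonzero scales, is $\lfloor c\rfloor$ or $\lfloor c\rfloor-1$, where $c=Lk(2D-k)/D^2$. The scaling factor therefore comes within one domain of the parameter count, and the linear form of Terra adds at most one more domain. For odd $N$ and even $k\le 2D/(N+3)$, the exact condition is $kL\ge (N+1)D/2$. Reproducing *every* tuple is harder: it requires $kL\ge ND$, and $kL\ge(N+1)D$ suffices when $k$ is even and divides $D$.

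## 1 Introduction

Low-rank adaptation (LoRA) [11] changes a frozen weight $W$ into $W+\alpha UV$, where $U$ and $V$ are thin matrices and $\alpha$ is a scaling factor. Users commonly train one adapter per domain and treat $\alpha$ as a strength control [9]. To share one adapter among domains, Zhuang et al. [18] introduced Terra, whose update $U\mathcal K(t)V$ depends on a time $t$. They analyzed the linear form $\mathcal K(t)=I+tM$ for two domains and recommended nonlinear forms when there are more.

This suggests a baseline that appears not to have been analyzed: remove the middle matrix and use $\alpha$ as the time.

> *How many unrelated domains can one ordinary LoRA hold at different scales, and how many more does the middle matrix provide?*

In a single layer, rescaling only moves the weight along a line. Across $L$ layers, it traces a matrix polynomial of degree up to $L$. We show that in deep linear networks this polynomial can use almost all the degrees of freedom of the adapter.

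For networks with $L$ invertible frozen layers of width $D$, our contributions are as follows.

- For every even rank $k$, we determine to within one how many generic linear targets a rescaled LoRA can hold. For an odd number $N$ of targets and even $k\le 2D/(N+3)$, we find the exact threshold.
- We prove that linear Terra holds at most one more generic target. When $Lk^2<D^2$, we also bound the gain from an arbitrary function $\mathcal K$.
- For even $k$ dividing $D$, we determine the capacity of a rescaled LoRA for worst-case targets to within one. With many domains and $k\ll D$, it is about half the generic capacity.
- We transfer the generic construction to bias-free ReLU targets on bounded inputs, using trainable biases in the adapted network.

## 2 Related Work

**Expressive Power of Low-Rank Adapters.** Zeng and Lee [17] show, under a non-singularity assumption, that a deep linear network reaches one target exactly when $kL$ is at least the rank of the error matrix. For a generic target this reads $kL\ge D$, and they observe that it uses about twice as many parameters as the target has. Chen et al. [5] find the exact cost of one matrix for diagonal-plus-low-rank layers. The closest work is Theorem 2 of [18], where Terra reaches two targets once $kL$ is at least the sum of the two error ranks. For generic targets this is $kL\ge2D$. We show that, for even $k$, an ordinary LoRA needs only $kL\ge D+2k$, and we treat any number of targets. Time-dependent middle matrices are also used for temporal domain generalization [4].

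**Interpolation and Factorization of Matrix Functions.** Several of our tools come from systems theory. The rank obstruction uses Loewner matrices [1], and its parity effect is related to the unbalanced splitting of the tangent bundle of a Grassmannian along rational curves [6]. Obtaining real solutions by linearizing at a degenerate point is Wang's method for pole placement [16], developed in [14, 15]. Lemmas 1 and 2 are variants of classical facts about polynomial bases [7, 13], and we prove the first with McNaughton's wrap-around rule [12]. Factoring through complementary chains of invariant subspaces is the state space method [2]. Pole placement prescribes a characteristic polynomial. Here we need a state matrix with $k$ nilpotent Jordan blocks of length $L$, and we obtain it from interpolation data with less than or equal to one domain lost against the parameter count.

## 3 Methodology

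### 3.1 Preliminary

Fix invertible $W_1,\dots,W_L\in\mathbb R^{D\times D}$ and a rank $1\le k\le D$. The adapted network computes

$$F(t)=\big(W_L+U_L\mathcal K_L(t)V_L\big)\cdots\big(W_1+U_1\mathcal K_1(t)V_1\big),\tag{1}$$

where $U_l\in\mathbb R^{D\times k}$ and $V_l\in\mathbb R^{k\times D}$. We compare three classes of adapters:

- **Scaled LoRA:** $\mathcal K_l(t)=tI$.
- **Linear Terra:** $\mathcal K_l(t)=I+tM_l$, with trainable $M_l\in\mathbb R^{k\times k}$.
- **Free Terra:** each $\mathcal K_l$ is an arbitrary trainable function.

The times $t_1,\dots,t_N$ are distinct real numbers, and they are nonzero for scaled LoRA. A tuple $(A_1,\dots,A_N)$ of $D\times D$ targets is *realizable* if a single adapter gives $F(t_i)=A_i$ for all $i$.

A class *carries $N$ domains* if, for every such choice of times, Lebesgue-almost every tuple is realizable. In that case every tuple can be approximated arbitrarily well. The *capacities* $N_{\rm LoRA}$, $N_{\rm Terra}$ and $N_{\rm free}$ are the suprema of these $N$.

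Write $kL=dD+s$ with integers $d\ge0$ and $0\le s<D$, and put

$$c=\frac{Lk(2D-k)}{D^2},\qquad \gamma=2d+\frac{s-k(d+1)}{D}=c-1+\Big(1-\frac sD\Big)\Big(1-\frac kD\Big).\tag{2}$$

Thus $c$ is the number of degrees of freedom of a LoRA divided by the number of entries of one target.

### 3.2 Selecting Domains via the Scaling Factor

Our main result shows that the count $c$ is attained to within one domain. All proofs are in Appendix A.

**Theorem 1.** (The Capacity of a Scaled LoRA) *If $k$ is even, then*

$$\lfloor c\rfloor-1\le\lfloor\gamma\rfloor\le N_{\rm LoRA}\le\min\{2d,\lfloor c\rfloor\}.\tag{3}$$

*In particular, for even $k$ we have $N_{\rm LoRA}=2\lfloor kL/D\rfloor$ whenever $s\ge k(d+1)$.*

*For any $k$ and any choice of times, if $N>\min\{2d,c\}$, then almost every tuple has positive distance from the realizable tuples.*

The bound $2d$ is not explained by counting parameters. At small rank, it makes domains become available in pairs.

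**Corollary 1.** (The Depth Needed for $N$ Domains) *Let $k$ be even and let $q\ge1$ be an integer.*

1. *If $k(q+1)\le D$, scaled LoRA carries $2q-1$ domains if and only if $L\ge qD/k$.*
2. *Scaled LoRA carries $2q$ domains if $L\ge qD/k+q+1$, and only if $L>qD/k+q/2$.*

For one domain, part 1 agrees with the threshold of [17]. The second domain costs at most two further layers. This accounts for the factor of two in parameters observed in [17]: when $k\ll D$, the surplus is almost enough to store a second, unrelated model.

The construction has three steps. We first solve the interpolation problem for targets whose first $k$ rows are zero, which reduces to linear equations. We then show that the evaluation map is a submersion at this degenerate solution. Targets whose first $k$ rows are small are therefore reachable, and rescaling those rows removes the smallness requirement. Finally, we perturb the resulting polynomial and factor it into $L$ real layers.

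### 3.3 Comparison with Terra

**Theorem 2.** (The Value of the Middle Matrix) *For every rank $k$,*

$$N_{\rm LoRA}\le N_{\rm Terra}\le N_{\rm LoRA}+1.$$

*If $Lk^2<D^2$, then also*

$$N_{\rm Terra}\le N_{\rm free}\le\frac{2Lk(D-k)}{D^2-Lk^2}.\tag{4}$$

For even $k$, the linear form of Terra therefore carries at least $\lfloor c\rfloor-1$ domains, a number that grows linearly with depth. Bound (4) covers the exponential and trigonometric forms of [18]. If $k/D\to0$ with $kL/D$ bounded, both $c$ and the right side of (4) equal $2kL/D+o(1)$. In that regime, and for even $k$, every choice of $\mathcal K$ gains only a bounded number of domains over rescaling.

### 3.4 Worst-Case Targets

The words "almost every" cannot be dropped from the definition of capacity.

**Theorem 3.** (Exact Realization of All Targets) *If $k$ is even, $k$ divides $D$, and $kL\ge(N+1)D$, then scaled LoRA realizes every $N$-tuple at any distinct nonzero times.*

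*For any $k$, realizing every $N$-tuple requires $kL\ge ND$ for scaled LoRA, and $kL\ge(N-1)D$ for linear Terra.*

The hard instance doubles the frozen map on one domain and leaves it unchanged on the others. For large $N$ and $k\ll D$, doing this exactly takes about twice the depth needed for $N$ independent Gaussian targets.

### 3.5 Extension to ReLU Networks

Consider adapted layers

$$h\mapsto\mathrm{ReLU}\big(W_lh+b_l+tU_l(V_lh+\beta_l)\big),$$

where the frozen $W_l$ are invertible, and the biases $b_l\in\mathbb R^D$ and $\beta_l\in\mathbb R^k$ are trainable and independent of $t$. The large-bias argument of [10, 17] gives the following.

**Corollary 2.** (Selecting Nonlinear Models) *Let $k$ be even and $N\le\gamma$. Fix distinct nonzero times and a bounded set of inputs. For almost every $N$-tuple of bias-free networks with $J$ ReLU layers of width $D$, one adapted network with $JL$ layers equals the $i$-th target on these inputs at scale $t_i$, for every $i$.*

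## 4 Numerical Examples

Table 1 evaluates our bounds for $D=1024$ and $k=32$. Its entries come from Corollary 1 and Theorem 3; no model was trained.

Table 1: Least depth at which a scaled LoRA realizes $N$ targets. A range gives the proved lower and upper bounds.

| $N$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Almost every tuple | 32 | 33–34 | 64 | 66–67 | 96 | 98–100 |
| Every tuple | 32–64 | 64–96 | 96–128 | 128–160 | 160–192 | 192–224 |

The guarantee of [18] asks for 64 layers for two generic targets. At that depth, an ordinary LoRA already carries three.

At $L=70$ we have $d=2$ and $s=192\ge k(d+1)$, while the right side of (4) is below $4.6$. Hence $N_{\rm LoRA}=N_{\rm Terra}=N_{\rm free}=4$. In this case, even a separate middle matrix for every layer and every domain adds no capacity.

## 5 Conclusion and Future Works

In deep linear networks with invertible frozen layers, the scaling factor of an even-rank LoRA selects as many generic models as the parameter count permits, up to one. Linear Terra adds at most one more. It remains open to decide which value in (3) holds when the two bounds differ. The answer may depend on real phenomena, since real pole placement can fail at the critical parameter count [8].

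## References

[1] B. D. O. Anderson and A. C. Antoulas. Rational interpolation and state-variable realizations. *Linear Algebra and its Applications*, 137/138, 1990.

[2] H. Bart, I. Gohberg, M. A. Kaashoek, and A. C. M. Ran. *Factorization of Matrix and Operator Functions: The State Space Method*. Birkhäuser, 2008.

[3] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[4] Z. Cai, X. Song, Y. Yao, X. Song, R. Shibasaki, and L. Zhao. Parameter-efficient temporal domain generalization. *arXiv:2602.11965*, 2026.

[5] Y. Chen, A. Li, J. Kim, and J. Lavaei. Structural correspondence and universal approximation in diagonal plus low-rank neural networks. *arXiv:2605.05659*, 2026.

[6] I. Coskun, E. Larson, and I. Vogt. Normal bundles of rational curves in Grassmannians. *arXiv:2404.08102*, 2024.

[7] F. M. Dopico and P. Van Dooren. Robustness and perturbations of minimal bases II: The case with given row degrees. *arXiv:1712.03816*, 2017.

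[8] A. Eremenko and A. Gabrielov. Pole placement by static output feedback for generic linear systems. *SIAM Journal on Control and Optimization*, 41(1):303–312, 2002.

[9] R. Gandikota, J. Materzyńska, T. Zhou, A. Torralba, and D. Bau. Concept sliders: LoRA adaptors for precise control in diffusion models. In *European Conference on Computer Vision*, 2024.

[10] A. Giannou, S. Rajput, and D. Papailiopoulos. The expressive power of tuning only the normalization layers. In *Conference on Learning Theory*, 2023.

[11] E. J. Hu et al. LoRA: Low-rank adaptation of large language models. In *International Conference on Learning Representations*, 2022.

[12] R. McNaughton. Scheduling with deadlines and loss functions. *Management Science*, 6(1), 1959.

[13] H. H. Rosenbrock. *State-Space and Multivariable Theory*. Nelson, 1970.

[14] J. Rosenthal, J. M. Schumacher, and J. C. Willems. Generic eigenvalue assignment by memoryless real output feedback. *Systems & Control Letters*, 26, 1995.

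[15] J. Rosenthal and X. A. Wang. Output feedback pole placement with dynamic compensators. *IEEE Transactions on Automatic Control*, 41(6), 1996.

[16] X. A. Wang. Grassmannian, central projection, and output feedback pole assignment of linear systems. *IEEE Transactions on Automatic Control*, 41(6), 1996.

[17] Y. Zeng and K. Lee. The expressive power of low-rank adaptation. In *International Conference on Learning Representations*, 2024.

[18] Z. Zhuang, Y. Zhang, X. Wang, J. Lu, Y. Wei, and Y. Zhang. Time-varying LoRA: Towards effective cross-domain fine-tuning of diffusion models. In *Advances in Neural Information Processing Systems*, 2024.

## A Proofs

**Normalization.** Put $\Pi_l=W_l\cdots W_1$ and $\Pi_0=I$. Then

$$\Pi_L^{-1}F(t)=\prod_{l=L}^{1}\big(I+\Pi_l^{-1}U_l\,\mathcal K_l(t)\,V_l\Pi_{l-1}\big).\tag{5}$$

We may therefore assume that every $W_l=I$. A scaled LoRA then computes a product of $L$ pencils $I+tX_l$ with $\operatorname{rank}X_l\le k$.

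We use three standard facts about semialgebraic sets [3]. A polynomial image of such a set is semialgebraic and has no larger dimension. A semialgebraic set of less than full dimension lies in a proper algebraic subset. A dense semialgebraic set has a complement of measure zero.

**Notation.** In Lemmas 1–4, assume $r:=D-k\ge1$. For $b=(b_1,\dots,b_p)$, let $\mathcal P_b^q$ be the space of real $p\times q$ polynomial matrices whose $j$-th row has degree at most $b_j$. The *leading matrix* of an element has as its $j$-th row the coefficient of $t^{b_j}$ in row $j$.

Call $(b,m)$ *admissible* if $p>r$, $m\ge1$, $0\le b_j\le m$, and $\sum_jb_j=(p-r)m$. For such a pair, call $G\in\mathcal P_b^r$ *$m$-regular* if $y\mapsto yG$ is a bijection

$$\{y\in\mathbb R[t]^{1\times p}:\deg y_j<m-b_j\}\longrightarrow\{u\in\mathbb R[t]^{1\times r}:\deg u<m\}.$$

Both spaces have dimension $rm$, so regularity means that one determinant in the coefficients of $G$ is nonzero.

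**Lemma 1.** *For admissible $(b,m)$, almost every $G\in\mathcal P_b^r$ is $m$-regular.*

*Proof.* One example suffices. Let $\mathbf e_1,\dots,\mathbf e_r$ be the unit rows. List the monomials in $r$ consecutive blocks, where block $u$ is $\mathbf e_u,t\mathbf e_u,\dots,t^{m-1}\mathbf e_u$. Cut the list into consecutive segments of lengths $m-b_1,\dots,m-b_p$. Each segment meets at most two blocks. Define row $G_j$ as follows.

- If segment $j$ is empty, put $G_j=0$.
- If it lies within one block, let $G_j$ be its first monomial. This has degree at most $b_j$, and $y_jG_j$ copies the coefficients of $y_j$ onto segment $j$.
- If it crosses from block $u$ into block $u+1$, put $G_j=t^{b_j}\mathbf e_u+\mathbf e_{u+1}$.

In the last case, suppose the segment has $h$ monomials in block $u+1$. Split $y_j=y_j^-+y_j^+$ into its terms of degree less than $h$ and at least $h$. Then

$$y_jG_j=\big(t^{b_j}y_j^+\mathbf e_u+y_j^-\mathbf e_{u+1}\big)+t^{b_j}y_j^-\mathbf e_u+y_j^+\mathbf e_{u+1}.$$

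The bracket copies the coefficients of $y_j$ onto segment $j$. The next term lies before that segment in block $u$, and the last lies after it in block $u+1$.

Suppose $yG=0$, and visit the crossing segments from first to last. The part of segment $j$ in block $u$ receives only $y_j^+$ and possibly the plus part of the preceding crossing segment. By induction, every $y_j^+$ vanishes.

Now visit them from last to first. The part of segment $j$ in block $u+1$ receives only $y_j^-$ and possibly the minus part of the next crossing segment. Hence every $y_j^-$ vanishes. The remaining $y_j$ are copied onto disjoint segments, so they vanish too. □

**Lemma 2.** *Let $G\in\mathcal P_b^r$ be $m$-regular.*

1. *The leading matrix of $G$ has rank $r$.*
2. *There is a $p\times p$ polynomial matrix $Y=\binom{Y_1}{Y_2}$, whose $j$-th column has degree at most $m-b_j$, such that $Y_1G=0$, $Y_2G=I_r$, and $\det Y$ is a nonzero constant. Locally, $Y$ can be chosen to depend smoothly on $G$.*
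3. *The map $f\mapsto Y_1f$ sends $\mathcal P_b^1$ onto the vectors in $\mathbb R[t]^{p-r}$ of degree at most $m$.*

*Proof.* (1) By regularity, the coefficient of $t^{m-1}$ in $yG$ can be any row. It is also a combination of the rows of the leading matrix.

(2) Extend $y\mapsto yG$ to rows with $\deg y_j\le m-b_j$. Its image contains all rows of degree less than $m$ and their multiples by $t$, so it is the space of rows of degree at most $m$. Its kernel thus has dimension $(rm+p)-r(m+1)=p-r$. Take a basis of the kernel as the rows of $Y_1$, and preimages of the unit rows as the rows of $Y_2$. Both choices can be made smoothly near a surjective linear map.

Suppose $(u_1,u_2)Y(\tau)=0$ for a complex row $(u_1,u_2)$ and some $\tau\in\mathbb C$. Multiplying by $G(\tau)$ gives $u_2=0$. Then $y=u_1Y_1/(t-\tau)$ is a polynomial row with $\deg y_j<m-b_j$ and $yG=0$. Regularity, applied to real and imaginary parts, gives $y=0$. Hence $u_1=0$. So $\det Y$ has no complex root.

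(3) If $Y_1f=0$, then $Y(f-GY_2f)=0$, so $f=Gw$ with $w=Y_2f$. By (1) and the degree bounds on $f$, the vector $w$ is constant. The image therefore has dimension at least $\sum_j(b_j+1)-r=(p-r)(m+1)$, as required. □

From now on, let $\delta\in\{d,d+1\}^D$ have exactly $s$ entries equal to $d+1$. Its entries sum to $kL=(D-r)L$ and are at most $\lceil kL/D\rceil\le L$. Hence $(\delta,L)$ is admissible.

**Lemma 3.** *Let $\tau_1,\dots,\tau_n$ be distinct reals, with $nD\le kL+r(d+1)$. For almost every $B=(B_1,\dots,B_n)\in(\mathbb R^{r\times D})^n$, the linear map*

$$\Lambda_B:\mathcal P_\delta^r\times\mathcal P_\delta^D\to(\mathbb R^{D\times D})^n,\qquad(P,Q)\mapsto\big(Q(\tau_i)-P(\tau_i)B_i\big)_i$$

*is onto, and its kernel contains a pair in which $P$ is $L$-regular.*

*Proof.* It suffices to find one such $B^0$, with a pair $(P^0,Q^0)$. Indeed, choose a nonzero maximal minor of $\Lambda_{B^0}$. Fix the coordinates outside its columns at their values in $(P^0,Q^0)$, and solve $\Lambda_B(P,Q)=0$ for the others by Cramer's rule. The minor and the regularity determinant of $P$ are then rational functions of $B$ that are nonzero at $B^0$. They are therefore nonzero almost everywhere.

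If $n\le d+1$, take $B^0=0$, $Q^0=0$ and any $L$-regular $P^0$. Lagrange interpolation gives surjectivity.

Otherwise $0\le nD-kL\le r(d+1)$. Append $r$ integers from $[0,d+1]$ to $\delta$ to obtain a vector $b$ of length $D+r$ and sum $nD$. Then $(b,n)$ is admissible. By Lemma 1, applied twice, there is an $n$-regular $G\in\mathcal P_b^r$ whose first $D$ rows form an $L$-regular matrix $P^0$.

Take $Y$ from Lemma 2 for $G$, and let $\omega=\prod_i(t-\tau_i)$. By Lemma 2(3), some $H\in\mathcal P_b^D$ satisfies $Y_1H=\omega I_D$. Put $B_i^0=(Y_2H)(\tau_i)$. The invertible matrix $Y(\tau_i)$ annihilates $H(\tau_i)-G(\tau_i)B_i^0$, so this difference is zero. With $Q^0$ the first $D$ rows of $H$, we get $\Lambda_{B^0}(P^0,Q^0)=0$.

It remains to prove surjectivity. The map acts row by row, and every $\delta_j\ge d$. So it is enough to show that

$$(u,v)\mapsto\big(v(\tau_i)-u(\tau_i)B_i^0\big)_i$$

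has rank $nD$ on rows $u\in\mathbb R[t]^{1\times r}$ and $v\in\mathbb R[t]^{1\times D}$ of degree at most $d$.

For a pair in the kernel, $v-uY_2H=\omega w$ for a polynomial row $w$. Then $y=wY_1+uY_2$ satisfies $y[H\ \ G]=(v,u)$. Moreover,

$$Y[H\ \ G]=\begin{pmatrix}\omega I_D&0\\Y_2H&I_r\end{pmatrix},$$

so $\det[H\ \ G]$ has degree $nD=\sum_jb_j$. The leading matrix of $[H\ \ G]$ is therefore invertible, which implies

$$\deg\big(y[H\ \ G]\big)=\max_j(\deg y_j+b_j).$$

Hence $\deg y_j\le d-b_j$ for all $j$. Since $b_j\le d+1$, the kernel has dimension at most $\sum_j(d+1-b_j)=(D+r)(d+1)-nD$. The domain has dimension $(D+r)(d+1)$, so the rank is $nD$. □

Let $S$ be the block shift on $(\mathbb R^k)^L$, given by $S(x_1,\dots,x_L)=(x_2,\dots,x_L,0)$. For $C\in\mathbb R^{D\times kL}$ and $E\in\mathbb R^{kL\times D}$, define the polynomial

$$F_{C,E}(t)=I+tC(I-tS)^{-1}E.$$

**Lemma 4.** *Let $N\le\gamma$, and let $t_1,\dots,t_N$ be distinct and nonzero. Then almost every $N$-tuple of targets equals $(F_{C,E}(t_i))_i$ for some real $C,E$.*

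*Proof.* Add the node $t_0=0$. By (2),

$$(\gamma+1)D=kL+(D-k)(d+1),\tag{6}$$

so Lemma 3 applies with $n=N+1$. For almost every $(A_0,\dots,A_N)$, the matrix $A_0$ is invertible and the last $r$ rows $B_i$ of the $A_i$ satisfy that lemma. Fix such a tuple and a corresponding pair $(P^0,Q^0)$.

*Interpolation.* For $P$ near $P^0$, choose $Y=Y_P$ smoothly as in Lemma 2, so that $YP=\binom0{I_r}$. Define

$$\Psi(P,Q)=\big((Y_PQ)(t_i)\big)_{i=0}^N.$$

Since $Q^0(t_i)=P^0(t_i)B_i$, the $i$-th component of $\Psi(P^0,Q^0)$ is $\binom0{B_i}$. Differentiating the constant $YP$ gives $\dot YP=-Y\dot P$. The derivative of $\Psi$ at $(P^0,Q^0)$ is therefore

$$(\dot P,\dot Q)\mapsto\Big(Y(t_i)\big(\dot Q(t_i)-\dot P(t_i)B_i\big)\Big)_i.$$

It is onto, because $\Lambda_B$ is onto and each $Y(t_i)$ is invertible. So the image of $\Psi$ contains a neighborhood of $\Psi(P^0,Q^0)$.

Put $Z_\varepsilon=\operatorname{diag}(\varepsilon I_k,I_r)$. For small $\varepsilon>0$, we obtain $(P,Q)$ with $(YQ)(t_i)=Z_\varepsilon A_i$ for all $i$. The polynomial $F=A_0^{-1}Z_\varepsilon^{-1}YQ$ has degree at most $L$, and it satisfies $F(0)=I$ and $F(t_i)=A_0^{-1}A_i$.

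*Realization.* Define the reversed polynomials

$$\hat Y=Y(1/z)\operatorname{diag}(z^{L-\delta_j}),\quad\hat P=\operatorname{diag}(z^{\delta_j})P(1/z),\quad\hat Q=\operatorname{diag}(z^{\delta_j})Q(1/z).$$

Then $\hat Y\hat P\equiv0\pmod{z^L}$, and $\hat P(0)$ has rank $r$ by Lemma 2(1). Choose a constant $D\times k$ matrix $R$ such that $T=[R\ \ \hat P]$ is invertible at $z=0$, and hence modulo $z^L$. We obtain

$$z^L(YQ)(1/z)=\hat Y\hat Q\equiv(\hat YR)\big([I_k\ \ 0]\,T^{-1}\hat Q\big)\pmod{z^L}.$$

The right side has inner dimension $k$, and constant left factors preserve this form. So there are $C_l\in\mathbb R^{D\times k}$ and $E_l\in\mathbb R^{k\times D}$ with

$$z^LF(1/z)\equiv\Big(\sum_{l=1}^LC_lz^{l-1}\Big)\Big(\sum_{l=1}^LE_lz^{L-l}\Big)\pmod{z^L}.$$

Let $C$ and $E$ have these blocks. For $1\le j\le L$, the coefficient of $t^j$ in $F$ is $\sum_{l=1}^{L-j+1}C_lE_{l+j-1}=CS^{j-1}E$. Thus $F=F_{C,E}$.

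By Fubini's theorem, some fixed invertible $A_0$ works for almost every $(A_1,\dots,A_N)$. This proves the lemma. □

**Lemma 5.** *If $k$ is even, then for a dense set of real pairs $(C,E)$, the polynomial $F_{C,E}$ is a product of $L$ real pencils $I+tX_l$ with $\operatorname{rank}X_l\le k$.*

*Proof.* Call a complex pair $(C,E)$ *good* if $S^\times=S-EC$ has $kL$ distinct eigenvalues and, for each $1\le q\le L$, any $kq$ of its eigenlines span a complement of $\ker S^{L-q}$. The second condition says that the corresponding eigenvectors remain independent when restricted to their last $q$ blocks.

A good pair exists. Choose distinct nonzero $\lambda_1,\dots,\lambda_{kL}$, and put

$$x_j=(v_j,\lambda_jv_j,\dots,\lambda_j^{L-1}v_j),\qquad v_j\in\mathbb C^k.$$

For any $kq$ indices, the determinant of the last $q$ blocks is a nonzero polynomial in the $v_j$. Indeed, using each unit vector $q$ times turns it into a nonzero multiple of a product of Vandermonde determinants. Choose the $v_j$ so that all these finitely many determinants are nonzero.

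The $x_j$ then form a basis, and we define $S^\times x_j=\lambda_jx_j$. The image of $S-S^\times$ lies in the last block. Its rank is at most $k\le D$, so it factors as $EC$.

The good pairs form a Euclidean open set, which is constructible by Chevalley's theorem. Its complement is constructible and not Euclidean dense, so it lies in a proper algebraic subset. Hence good real pairs are dense among real pairs.

Fix a good real pair. Since $kL$ is even, $S^\times$ has an even number of real eigenvalues. Since $k$ is even, its spectrum splits into $L$ groups of size $k$, each closed under conjugation. Let $\mathcal T_l$ be the real invariant subspace belonging to groups $l,\dots,L$, and put $\mathcal Z_l=\ker S^l\cap\mathcal T_l$.

Goodness gives $\mathbb R^{kL}=\ker S^{l-1}\oplus\mathcal T_l$, and hence $\ker S^l=\ker S^{l-1}\oplus\mathcal Z_l$. Thus $\dim\mathcal Z_l=k$, and

$$\ker S^l=\mathcal Z_1\oplus\dots\oplus\mathcal Z_l,\qquad\mathcal T_l=\mathcal Z_l\oplus\dots\oplus\mathcal Z_L.$$

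In a real basis adapted to the $\mathcal Z_l$, the matrix $S$ is strictly block upper triangular and $S^\times$ is block lower triangular. Write $C_a$ and $E_a$ for the blocks of $C$ and $E$ in this basis. Then $S_{ab}=E_aC_b$ for $a<b$, and expanding the resolvent gives

$$F_{C,E}(t)=I+\sum_{j=1}^Lt^j\sum_{a_1<\dots<a_j}C_{a_1}E_{a_1}\cdots C_{a_j}E_{a_j}=(I+tC_1E_1)\cdots(I+tC_LE_L).\qquad\square$$

**Proof of Theorem 1.** *Lower bound.* Equation (2) gives $\gamma\ge c-1$. If $k=D$, then $\gamma=L-1$, and the claim follows from Theorem 3, whose proof below is independent.

Let $k<D$ and $N\le\gamma$. The map $(C,E)\mapsto(F_{C,E}(t_i))_i$ is continuous and has dense image by Lemma 4. The image of the dense set in Lemma 5 is therefore also dense, and it consists of realizable tuples. The realizable set is semialgebraic, so its complement has measure zero.

*Upper bound.* We show that the realizable set lies in a proper algebraic subset, which is closed and has measure zero. Matrices of rank at most $k$ form a set of dimension $k(2D-k)$. This settles the case $N>c$.

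Suppose $N\ge2d+1$. Split the nodes $0,t_1,\dots,t_{2d+1}$ into two lists $x_0,\dots,x_d$ and $y_0,\dots,y_d$. Let $F_{>l}$ and $F_{<l}$ be the products of the layers after and before layer $l$. Telescoping gives

$$\frac{F(x_a)-F(y_b)}{x_a-y_b}=\sum_{l=1}^L\big(F_{>l}(x_a)U_l\big)\big(V_lF_{<l}(y_b)\big).$$

The block Loewner matrix with these entries has size $(d+1)D$ and rank at most $kL<(d+1)D$. Since $F(0)=I$, its determinant is a polynomial in the targets, and it vanishes on all realizable tuples.

This polynomial is nonzero. For $A_i=(1+t_i^{d+1})I$, the blocks are $\sum_{j=0}^dx_a^jy_b^{d-j}I$. The matrix is then a product of two invertible block Vandermonde matrices. □

**Proof of Corollary 1.** In both sufficient conditions, $d\ge q$. For part 1, identity (6) gives

$$(\gamma+1)D\ge qD+(D-k)(q+1)\ge2qD.$$

For part 2, it gives

$$(\gamma+1)D\ge qD+k(q+1)+(D-k)(q+1)=(2q+1)D.$$

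Conversely, $2q-1\le2d$ forces $kL\ge qD$. Likewise, $2q\le c$ forces

$$L\ge\frac{qD}{k}\Big(1-\frac k{2D}\Big)^{-1}>\frac{qD}k+\frac q2.\qquad\square$$

**Proof of Theorem 2.** Given distinct times, choose $\beta\ne0$ such that every $1+\beta t_i$ is nonzero. Linear Terra with $M_l=\beta I$ is a scaled LoRA evaluated at these distinct scales. Hence $N_{\rm LoRA}\le N_{\rm Terra}$.

Suppose linear Terra carries $N+1$ domains. Given distinct nonzero $t_1,\dots,t_N$, use the times $0,t_1,\dots,t_N$. By Fubini's theorem, there is an invertible $A_0$ such that $(A_0,A_1,\dots,A_N)$ is realizable for almost every $(A_1,\dots,A_N)$.

Each layer of a realizing network has the form $W_l'+tX_l$ with $\operatorname{rank}X_l\le k$. The $W_l'$ are invertible, because their product is $A_0$. Applying (5) with the $W_l'$ as frozen weights shows that $A_0^{-1}F$ is a scaled LoRA product. So scaled LoRA carries $N$ domains.

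Finally, the $N$ updates of one layer of a free Terra are specified by two $k$-dimensional subspaces and $N$ matrices of size $k\times k$. They form a semialgebraic set of dimension at most $2k(D-k)+Nk^2$. Carrying $N$ domains thus requires

$$ND^2\le L\big(2k(D-k)+Nk^2\big).$$

Since linear Terra is a special case of free Terra, (4) follows. □

**Proof of Theorem 3.** *Sufficiency.* We first show that every real pencil $I+tM$ can be computed by $D/k$ layers. Every real operator in dimension at least two has a two-dimensional invariant subspace. Applying this to successive quotients makes $M$ block upper triangular with $k\times k$ blocks in some real basis.

Let $X_a$ retain only block row $a$ of $M$. Then $\operatorname{rank}X_a\le k$ and $X_aX_b=0$ for $a>b$. Hence

$$I+tM=(I+tX_{D/k})\cdots(I+tX_1).$$

It is therefore enough to use $N+1$ unrestricted pencils. Consider

$$\Phi(M_1,\dots,M_N)=\Big(\prod_{j=1}^N\big[(1-t_i/t_j)I+t_iM_j\big]\Big)_{i=1}^N.$$

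We have $\Phi(0)=0$. The derivative at zero multiplies the $i$-th argument by $t_i\prod_{j\ne i}(1-t_i/t_j)\ne0$, so it is invertible. For large $\lambda$, the image of $\Phi$ thus contains $(A_i/(1+\lambda t_i))_i$. One more pencil, $(1+\lambda t)I$, yields the targets. Unused layers receive zero updates.

*Necessity.* Take $A_1=\dots=A_{N-1}=I$ and $A_N=2I$. In either class, each minor of a layer has degree at most $k$ in $t$. By the Cauchy–Binet formula, each minor of $F$ has degree at most $kL$. The same bound holds for $\det(F-I)$, which is a signed sum of principal minors.

This polynomial equals $1$ at $t_N$ and vanishes to order at least $D$ at each of $t_1,\dots,t_{N-1}$. For scaled LoRA, it also vanishes to order at least $D$ at $0$. Both bounds follow. □

**Proof of Corollary 2.** Here we keep the original weights $W_l$. Divide the network into $J$ blocks of $L$ layers. By Theorem 1, for almost every tuple we can make the linear product of block $j$ at time $t_i$ equal to the $j$-th weight matrix of target $i$.

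Consider one block, whose inputs $x_0$ range over a bounded set, and put $x_l=(W_l+t_iU_lV_l)x_{l-1}$. Set $o_0=o_L=0$. For $0<l<L$, choose $o_l$ so large that $x_l+o_l$ is entrywise positive for all inputs and all $i$. Put

$$b_l=o_l-W_lo_{l-1},\qquad\beta_l=-V_lo_{l-1}.$$

By induction, the preactivation of layer $l$ is $x_l+o_l$. The block therefore outputs $\mathrm{ReLU}(x_L)$, which is the required target layer. Its outputs are bounded, so the argument applies to the next block. □

## B Limitations

Our lower bounds on capacity assume even rank. For odd $k\ge3$, they apply with $k-1$ in place of $k$, and we prove none for $k=1$. The upper bounds concern linear networks only.

The results establish existence. They do not bound the norm of the adapter, control the model between the prescribed times, or show that training finds these solutions. A middle matrix may still help in each of these respects, so our results are compatible with the empirical benefits reported in [18].
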